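# TiltBiLO: Exact Single-Level Reformulations of Smoothed Bilevel Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary bilevel programs are $\Sigma_2^p$-hard even when the follower solves a knapsack problem, so they are not expected to have compact single-level formulations. Learning-based methods build such formulations anyway, from an approximation of the follower's value function. We show that on slightly random instances, approximating the value function is both sufficient and necessary. Suppose that each player's linear objective coefficients are randomly perturbed. We ask for a polynomial-size mixed-integer linear program that is always bilevel feasible and is exactly optimal with high probability. A class of binary followers admits one for every leader if and only if upper bounds on its value function have short approximate certificates. All knapsack followers qualify. We also prove exact optimality guarantees for Neur2BiLO beyond interdiction, and a bilevel version of the Beier–Vöcking theorem. The collapse fails for three-valued follower variables and for three levels, unless the polynomial hierarchy collapses.

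## 1 Introduction

**A motivating application.** A donor chooses subsidies $x$ for $n$ health projects. A recipient with budget $b$ then selects the projects it values most. With project costs $a_i$, donor values $w$ and recipient values $d$, the donor solves

$$
\min_{x\in\mathcal X,\;y}\ c^\top x-w^\top y\quad\text{s.t.}\quad y\in\arg\max_{y'\in\{0,1\}^n}\Big\{d^\top y':\sum_i a_i(1-x_i)y'_i\le b\Big\}.
$$

This is a variant of a benchmark of Dumouchelle, Julien, Kurtz and Khalil [1]. Their method, Neur2BiLO, trains a network to predict the recipient's optimal value and embeds it in a mixed-integer linear program (MILP).

There are two reasons to doubt that this can work. First, bilevel knapsack problems are $\Sigma_2^p$-hard [2], which rules out efficiently constructible exact MILPs unless the polynomial hierarchy collapses [3]. Second, the donor wants the smallest subsidy that changes the recipient's mind. The optimization is therefore drawn to near-ties, where a tiny prediction error changes the response completely.

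**Scope of this work.** We ask when an approximate value function can replace the follower. Existing theory has three gaps.

1. The guarantee for the lower-level surrogate in [1] requires both players to have the same objective function.
2. Exact reformulations through dynamic programs or decision diagrams [4, 5, 6] can have exponential size.
3. Smoothed analysis excludes near-ties for one fixed leader decision [7]. Here the leader chooses among exponentially many decisions after seeing the random data.

We close these gaps for followers with binary variables, allowing non-linear objectives and coupling constraints.

1. **The second level collapses.** A follower class has polynomial-size single-level reformulations on smoothed instances exactly when its value function is approximable (Theorem 5.1). This is our main result. For knapsack followers the MILP is explicit and has no new integer variables (Theorem 5.2).
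2. **Approximate predictions give exact solutions.** Querying the predictor at a *tilted* instance guarantees bilevel feasibility. With inverse-polynomial prediction error, the result is optimal with high probability (Theorem 3.2). A similar optimality guarantee holds for unmodified Neur2BiLO (Theorem 3.3).
3. **Smoothed polynomial time equals pseudo-polynomial time.** This extends the characterization of Beier and Vöcking [7], in Monte Carlo form, to two levels (Theorem 5.3).
4. **The hypotheses are needed.** Hardness survives the noise if the follower has three-valued variables or if there are three levels. Exact optimization also stays hard if the leader is not perturbed (Theorem 5.4).

## 2 Background

The leader chooses $x\in\mathcal X$. The follower chooses $y\in\mathcal Y(x)\subseteq\{0,1\}^n$ to maximize

$$f(x,y;d)=f_0(x,y)+d^\top y,$$

and $\Phi(x;d)$ denotes the optimal value. The leader minimizes $F(x,y)$ subject to coupling constraints $G(x,y)\ge0$. Let

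$$\mathcal P=\{(x,y):x\in\mathcal X,\ y\in\mathcal Y(x),\ G(x,y)\ge0\}.$$

All sets and functions are Borel, so the events below are Lebesgue measurable. No other regularity is required.

**Assumptions.** A random vector is *$\phi$-smooth* if it has a density and each coordinate has conditional density at most $\phi$ given the others. Examples are arbitrary vectors plus independent Gaussian or uniform noise of magnitude about $1/\phi$. Correlated instance distributions are also allowed. We use two models.

- **Model I (follower noise).** The vector $d$ is $\phi$-smooth. Everything else is fixed, and $\mathcal X$ may be infinite.
- **Model II (noise for both players).** Here $\mathcal X\subseteq\{0,1\}^m$ and $F=F_0(x,y)+c^\top x+\mu\, d^\top y$ for a fixed $\mu\in\mathbb R$. The vector $(c,d)$ is $\phi$-smooth, and $\max_{\mathcal P}F-\min_{\mathcal P}F\le R$ almost surely.

The term with $\mu$ accommodates interdiction. For a linear objective with coefficients in $[-1,1]$, one can take $R=m+n$.

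**Value function reformulation.** The optimistic bilevel problem is

$$\mathrm{opt}=\inf\{F(x,y):(x,y)\in\mathcal P,\ f(x,y;d)\ge\Phi(x;d)\},\tag{1}$$

with $\inf\emptyset=\infty$. Given a predictor $\mathrm{NN}\approx\Phi$ and a penalty $\lambda>0$, the lower-level surrogate of [1] is

$$\min\{F(x,y)+\lambda s:(x,y)\in\mathcal P,\ s\ge0,\ f(x,y;d)\ge \mathrm{NN}(x;d)-s\}.\tag{2}$$

## 3 Methodology

### 3.1 TiltBiLO

**Tilted approximation.** In Model I, surrogate (2) can lose the leader's entire profit for every $\lambda$ and arbitrarily small prediction error (Appendix A). Our remedy uses a feature of [1]: the network is trained across instances, so it takes $d$ as an input.

Let $\sigma(y)=2y-\mathbf 1$. For $\delta\ge0$, the *tilted surrogate* is

$$
\begin{aligned}
\min_{(x,y)\in\mathcal P}\quad&F(x,y)\\
\text{s.t.}\quad& d'=d-\delta\,\sigma(y),\\
& f(x,y;d')\ge \mathrm{NN}(x;d')-\alpha .
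\end{aligned}\tag{3}
$$

The tilt lowers the value of the items in $y$ and raises the value of all others. Both $d'$ and $d'^\top y=(d-\delta\mathbf 1)^\top y$ are affine in $y$. Hence (3) is a MILP when the data and the predictor are MILP-representable. We assume

$$|\mathrm{NN}(x;d')-\Phi(x;d')|\le\alpha\quad\text{whenever }\mathcal Y(x)\ne\emptyset\text{ and }\|d'-d\|_\infty\le3\alpha,\tag{4}$$

where $\alpha>0$. Let UB be the value of (3) for $\delta=3\alpha$, and LB its value for $\delta=0$.

**Bilevel feasibility.** The tilt favors every competitor $y'\ne y$ by at least $\delta$, while the last constraint makes $y$ optimal under $d'$ up to $2\alpha$. For $\delta=3\alpha$, every feasible $y$ is therefore the follower's *unique* best response under $d$. The difficulty is to show that the leader loses little by this restriction.

**Limitations.** As in [1], the guarantees for learned predictors assume a uniform error bound. Condition (4) also requires it on nearby instances, and the instance-dependent layers of the network must now be embedded in the MILP. The results of Section 5 need no trained model. Our polynomial bounds are not optimized, and we report no experiments.

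### 3.2 Approximation guarantees

For $\delta\in\mathbb R$, define

$$
\mathcal S_\delta(d)=\{(x,y)\in\mathcal P: f(x,y;d)-f(x,y';d)\ge\delta\|y-y'\|_1\ \ \forall y'\in\mathcal Y(x)\},
$$

and let $V_\delta=\inf_{\mathcal S_\delta(d)}F$. Thus $V_0=\mathrm{opt}$. Positive $\delta$ demands a margin, and negative $\delta$ tolerates a suboptimal follower. Put

$$\Gamma=20\,m\,n^2\phi\,(1+\phi R).$$

Appendix B proves the next three theorems.

**Theorem 3.1.**

(i) *In Model I, for all $\delta\le\delta'$ and $v\in(-\infty,\infty]$,*
$$\Pr[V_\delta<v\le V_{\delta'}]\le2n\phi(\delta'-\delta).$$

(ii) *In Model II, $\Pr[V_{-\delta}\ne V_\delta]\le\Gamma\delta$ for all $\delta>0$.*

The bound in (i) does not depend on the leader at all, and its constant is sharp. To see this, take one leader decision, $\mathcal Y=\{0,1\}^n$, $f_0=-\frac12\mathbf 1^\top y$ and $d$ uniform on $[0,1]^n$. For $0<\delta\le\frac12$, the set $\mathcal S_\delta(d)$ is empty with probability $1-(1-2\delta)^n$.

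The idea of the proof is to vary one coefficient $d_i$. Pairs with $y_i=1$ are bilevel feasible on an upward ray, and pairs with $y_i=0$ on a downward ray. Any union of such rays has at most two endpoints, so no union bound over leader decisions is needed. For (ii), we show that in expectation only polynomially many leader decisions are ever optimal along the line.

**Theorem 3.2.** *Assume (4). Every feasible pair of (3) with $\delta=3\alpha$ is bilevel feasible, and $\mathrm{LB}\le\mathrm{opt}\le\mathrm{UB}$. Moreover:*

(i) *In Model I, $\Pr[\mathrm{opt}<v\le\mathrm{UB}]\le6n\phi\alpha$ for every $v\in(-\infty,\infty]$. If $0\le F\le R$, then*
$$\mathbb E[\min(\mathrm{UB},R)-\min(\mathrm{opt},R)]\le6n\phi\alpha R.$$

(ii) *In Model II, $\mathrm{LB}=\mathrm{opt}=\mathrm{UB}$ with probability at least $1-3\Gamma\alpha$.*

In Model II, two single-level solves thus find an optimal solution and certify it. In that model the original surrogate also succeeds, at a slower rate.

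**Theorem 3.3.** *In Model II, assume (4) only for $d'=d$. The probability that (1) is feasible and some minimizer of (2) has a non-optimal leader decision is at most*

$$\Gamma\,(2\alpha+R/\lambda)+2m\phi\lambda\alpha .$$

For $\alpha\le1$ and $\lambda=\alpha^{-1/2}$, this is $\mathrm{poly}(m,n,\phi,R)\sqrt\alpha$.

## 4 Complexity Setup

**Follower classes.** A *follower class* $\mathcal C$ is a set of strings $w$. Each describes a nonempty set $\mathcal Y_w\subseteq\{0,1\}^n$, with $n\le|w|$, and a rational-valued function $f_w$ on it. Membership and evaluation take polynomial time. Write

$$\Phi_w(d)=\max_{y\in\mathcal Y_w}\big(f_w(y)+d^\top y\big).$$

We call $\mathcal C$ *approximable* if some nondeterministic algorithm, given $w\in\mathcal C$ and rationals $d\in[-D,D]^n$, $v$ and $\alpha\in(0,1]$,

- accepts if $\Phi_w(d)\le v$,
- rejects if $\Phi_w(d)>v+\alpha$, and
- runs in time polynomial in the input length, $D$ and $1/\alpha$.

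An algorithm that estimates $\Phi_w$ within $\alpha/2$ in this time suffices. In particular, efficiently constructible networks of that accuracy suffice.

**Benchmark problems.**

- **Pseudo-polynomial followers.** Suppose that $f_w$ is linear with polynomially bounded coefficients, and that linear optimization over $\mathcal Y_w$ is pseudo-polynomial in the objective. Rounding the combined coefficients to multiples of $\alpha/(2n)$ shows that $\mathcal C$ is approximable. By the dynamic program over profits [8], this covers knapsacks with arbitrary weights. It includes the interdiction and critical node followers of [1], with normalized profits.
- **Games.** Let the leader propose a profile $x$ of a game with binary strategy vectors. Let the follower choose a deviation for every player, maximizing the sum of the unilateral payoffs, and impose the coupling constraint $y=x$. The bilevel-feasible pairs are then the pure Nash equilibria. Our results therefore apply to equilibria of perturbed knapsack games [9].
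- **Stable sets.** This class is not approximable unless $\mathrm{NP}=\mathrm{coNP}$, as the choice $d=\mathbf 1$, $\alpha=\frac12$ shows.

**Model of computation.** An *instance over $\mathcal C$* is given by Boolean circuits. For $x\in\{0,1\}^m$ and $y\in\{0,1\}^n$, they compute the follower's problem $w(x)\in\mathcal C$, test the leader's constraints, and output $F_0(x,y)$ in binary. The random coefficients lie in $[-D,D]$ and are read bit by bit, as in [7].

A *formulation* is a system of linear inequalities in $(x,y)$ and auxiliary binary variables, on which $F$ is a linear function. Its optimal value is denoted val. A construction of formulations is *safe* if, for every value of the coefficients, all its feasible pairs are bilevel feasible.

## 5 Complexity Results

Proofs are in Appendix C.

**Q1: When does a smoothed bilevel program have a compact single-level formulation?**

**Theorem 5.1.** *For every follower class $\mathcal C$, the following are equivalent.*

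(a) *$\mathcal C$ is approximable.*

(b) *There is a safe construction for all instances over $\mathcal C$, running in time $\mathrm{poly}(\mathrm{size},D,\phi,1/\varepsilon)$, such that in Model I we have $\Pr[\mathrm{opt}<v\le\mathrm{val}]\le\varepsilon$ for all $v\in(-\infty,\infty]$.*

(c) *There is a safe construction for all instances over $\mathcal C$, running in time $\mathrm{poly}(\mathrm{size},D,R,\phi,1/\varepsilon)$, such that in Model II we have $\Pr[\mathrm{val}=\mathrm{opt}]\ge1-\varepsilon$.*

*Under (a), one can also construct, within the time in (c), a relaxation whose value in Model II equals opt with probability at least $1-\varepsilon$.*

For approximable followers, smoothing therefore reduces a $\Sigma_2^p$-hard problem to one MILP solve. Nothing easier is possible in general, since the leader's constraints alone can encode an NP-hard problem.

**Q2: What does the formulation look like?** Let $\mathcal Y(x)=\{y:a(x)^\top y\le b(x)\}$, $f_0=0$ and $d\in[0,1]^n$. Here $a_j$ and $b$ are affine in binary $x$ and take nonnegative integer values. Interdiction is the case of constant $b$ and $a_j(x)=a_j+(b+1)x_j$. The products in the knapsack constraint are linearized as usual, with continuous variables.

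Fix an integer $K\ge1$. Put $\ell_j=\lfloor Kd_j\rfloor$ and $M=1+\max_x b(x)$. Introduce continuous variables $\pi_{j,q}$ for $0\le j\le n$ and integers $|q|\le j(K+1)$. Require $\pi_{0,0}=0$ and $\pi_{n,q}\ge b(x)+1$ for $q\ge1$. For $j\ge1$ and $|q|\le(j-1)(K+1)$, require

$$
\begin{aligned}
\pi_{j,q}&\le\pi_{j-1,q}+My_j,\\
\pi_{j,q+\ell_j+1}&\le\pi_{j-1,q}+a_j(x)+My_j,\\
\pi_{j,q}&\le\pi_{j-1,q}+a_j(x)+M(1-y_j),\\
\pi_{j,q-\ell_j}&\le\pi_{j-1,q}+M(1-y_j).
\end{aligned}\tag{5}
$$

**Theorem 5.2.** *Replacing follower optimality by these $O(n^2K)$ constraints is safe. In Model I, $\Pr[\mathrm{opt}<v\le\mathrm{val}]\le2n\phi/K$ for all $v$. In Model II, $\Pr[\mathrm{val}\ne\mathrm{opt}]\le\Gamma/K$.*

**Q3: When does smoothing give polynomial time?** Let $\Pi$ be any family of descriptions $I$, with $|I|\ge m+n$, of nonempty sets $\mathcal X\subseteq\{0,1\}^m$ and $\mathcal Y(x)\subseteq\{0,1\}^n$. There are no coupling constraints. The objectives are $F=c^\top x+c'^\top y$ and $f=d^\top y$.

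**Theorem 5.3.** *The following are equivalent.*

(a) *For integer $(c,c',d)$, a randomized algorithm finds an optimal leader decision with probability at least $2/3$, in time polynomial in $|I|$ and $\|(c,c',d)\|_\infty$.*

(b) *Given $\phi$ and $\varepsilon$, a randomized algorithm finds an optimal leader decision with probability at least $1-\varepsilon$, in time $\mathrm{poly}(|I|,\phi,1/\varepsilon)$, for every $\phi$-smooth $(c,c',d)$ in $[-1,1]^{m+2n}$.*

**Q4: Does noise always remove numerical hardness?** Single-level smoothed analysis extends to bounded integer variables [10], so one might expect the same here. However, the leader may be able to guess the noise, have the guess verified, and cancel it.

**Theorem 5.4.** *The following problems are hard under reductions that are correct for every value of the random coefficients in $[0,1)$. In each, the last player's value function is approximable and the other objectives have polynomial range.*

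(i) *With follower variables in $\{-1,0,1\}$ and both players perturbed, deciding $\mathrm{opt}<v$ is $\Sigma_2^p$-hard.*

(ii) *With a binary follower and only $d$ random, deciding $\mathrm{opt}\le v(d)$ is $\Sigma_2^p$-hard, for a threshold computed from polynomially many bits of $d$.*

(iii) *With three successive binary players, each perturbed in its own variables, deciding whether the first player's cost is below $v$ is $\Sigma_3^p$-hard.*

*Unless $\Sigma_2^p=\mathrm{NP}$, conclusions (b) and (c) of Theorem 5.1 therefore fail for approximable three-valued followers, and (c) fails without leader noise.*

## 6 Related Work

**Learning and reformulation.** The guarantee of [1] for $F=f$ holds on every instance, so it complements our distributional bounds. Other learned value functions appear in [11, 12]. Hertrich and Skutella [13] construct small networks that approximate knapsack values. Encoding a follower's dynamic program by linear constraints is an established idea [4, 5, 6]. The size-limited networks of [5, 6] give relaxations. System (5) instead rounds against the proposed response, which makes it safe.

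**Stability.** Beck et al. [14] exhibit severe sensitivity of bilevel problems to numerical tolerances. Royset [15] proves convergence of a lifted formulation, without rates. Gan et al. [16] control approximate responses in Stackelberg games through an inducibility gap. Random linear perturbations have also been used to obtain regularity of continuous followers [17, 18].

**Smoothed analysis.** The framework is due to Spielman and Teng [19]. The closest results are the single-level theorems of Beier and Vöcking [7], which also cover random constraints and give errorless algorithms. Lemma B.3 is their form of the isolating lemma [20]. Lemma B.4 adapts the bound on Pareto-optimal solutions of Beier, Röglin and Vöcking [21]. For a fixed $0/1$ polytope, the relation between margins and translated costs in Observation B.1 is known; see Friedlander [22, Lemma 2.4]. To our knowledge, Theorem 3.1 and its consequences for bilevel complexity are new.

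## 7 Conclusion

On smoothed instances with a binary follower, an approximate value function removes the second level. Conversely, every safe compact reformulation yields approximate certificates for that function. This gives a complexity-theoretic basis for the approach of [1]. Two questions remain open: the best possible order of $\Gamma$, and which restrictions on the leader allow a collapse for followers with several randomly perturbed knapsack constraints.

## A Example Comparing the Tilted and Untilted Approximations

A seller posts a price $x\in[0,2]$ to a buyer whose value $d$ is uniform on $[\frac12,1]$. Thus $y\in\{0,1\}$, $f=(d-x)y$, $F=-xy$ and $\mathrm{opt}=-d$. For $0<\alpha\le\frac12$, the predictor $\mathrm{NN}(x;d)=\max(d-x,-\alpha)$ satisfies (4).

In (2), the pair $(d+\alpha,1)$ needs no slack and beats every pair with $x\le d$. For every $\lambda$, the returned price therefore exceeds $d$, and the true revenue is zero. Surrogate (3) with $\delta=3\alpha$ accepts $y=1$ exactly when $x\le d-\alpha$. It earns $d-\alpha$.

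## B Proofs for Approximation Guarantees

For $\tau\in\mathbb R^n$, let $\mathcal S_\tau(d)$ consist of the pairs in $\mathcal P$ with

$$f(x,y;d)-f(x,y';d)\ge\sum_{j:\,y_j\ne y'_j}\tau_j\qquad\text{for all }y'\in\mathcal Y(x).\tag{6}$$

Let $V_\tau=\inf_{\mathcal S_\tau(d)}F$. This is nondecreasing in $\tau$, and $\tau=\delta\mathbf 1$ recovers the earlier definition. We write $e_i$ for the $i$th unit vector and $d_{-i}$ for $d$ without its $i$th coordinate.

**Observation B.1.** *Let $(x,y)\in\mathcal P$.*

(a) *The pair lies in $\mathcal S_\delta(d)$ if and only if $y$ is optimal for the follower under $d-\delta\sigma(y)$. If $y$ is optimal there up to $\beta\ge0$, the pair lies in $\mathcal S_{\delta-\beta}(d)$.*

(b) *If $\|d-\tilde d\|_\infty\le\gamma$, then $\mathcal S_{\delta+\gamma}(d)\subseteq\mathcal S_\delta(\tilde d)\subseteq\mathcal S_{\delta-\gamma}(d)$.*

*Proof.* For (a), we have $\sigma(y)^\top(y-y')=\|y-y'\|_1$, which is at least $1$ when $y'\neq y$. For (b), we have $|(d-\tilde d)^\top(y-y')|\le\gamma\|y-y'\|_1$. ∎

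**Observation B.2.** *Fix $\tau$, $i$ and $d_{-i}$. For each $p=(x,y)\in\mathcal P$ there is $\theta_p\in[-\infty,\infty]$ such that, for all $d_i$ and all $h\ge0$,*

$$p\in\mathcal S_{\tau+he_i}(d)\iff\sigma_i(y)\,d_i\ge\theta_p+h.$$

*Proof.* The constraints (6) with $y'_i=y_i$ involve neither $d_i$ nor $h$. If one of them fails, set $\theta_p=\infty$. Each remaining constraint bounds $\sigma_i(y)d_i-h$ from below by a constant. Let $\theta_p$ be the largest of these constants, or $-\infty$ if there are none. ∎

In the next two lemmas, each element $p$ of a fixed finite sequence has a label $z(p)\in\{0,1\}^N$ and a value $a_p+c^\top z(p)$. The $a_p$ are fixed, $c$ is $\phi$-smooth, and labels may repeat.

**Lemma B.3.** *The probability that two elements with different labels both have value within $s$ of the minimum is at most $2N\phi s$.*

*Proof.* The two labels differ in some coordinate $l$. The minimum values over $z_l=0$ and over $z_l=1$ then differ by at most $s$. Given $c_{-l}$, this confines $c_l$ to an interval of length $2s$. Sum over $l$. ∎

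A *record* is an element whose value is strictly below all earlier values.

**Lemma B.4.** *If any two values differ by at most $R$ almost surely, the expected number of distinct labels of records is at most $2N(1+\phi R)$.*

*Proof.* Fix $l$ and condition on $c_{-l}$. We count consecutive records whose labels differ in coordinate $l$. Split the sequence into the subsequences $A$, with $z_l=0$, and $B$, with $z_l=1$. Value differences within a subsequence do not depend on $c_l$.

Let $q_1,q_2,\dots$ be the records of $A$. For $j\ge2$, let $\gamma_j$ be the drop in value from $q_{j-1}$ to $q_j$. Then $\sum_j\gamma_j\le R$.

Suppose that a record $p\in B$ of the whole sequence is followed by the record $q\in A$. Then $q=q_j$ for some $j$, and $p$ has the smallest value among all elements preceding $q_j$. If $j\ge2$, it follows that

$$\min\{\text{value}(p'):p'\in B\text{ precedes }q_j\}-\text{value}(q_j)\in(0,\gamma_j].$$

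The left side equals $c_l$ plus a constant, so this has probability at most $\phi\gamma_j$. These switches contribute at most $\phi R$ in expectation. The same holds with $A$ and $B$ exchanged.

The two cases with $j=1$ contribute at most one switch in total, because the first element of the whole sequence has no predecessor. Summing over $l$, the expected number of label changes is at most $N(1+2\phi R)$. Adding one for the first label gives the claim. ∎

**Proof of Theorem 3.1(i).** Put $h=\delta'-\delta$, $\tau^0=\delta\mathbf 1$ and $\tau^i=\tau^{i-1}+he_i$. If $V_\delta<v\le V_{\delta'}$, then for some $i$,

$$V_{\tau^{i-1}}<v\le V_{\tau^i}.\tag{7}$$

Fix $i$, condition on $d_{-i}$, and apply Observation B.2 with $\tau=\tau^{i-1}$. For $s=\pm1$, let

$$\theta^s=\inf\{\theta_p:\ p=(x,y)\in\mathcal P,\ F(p)<v,\ \sigma_i(y)=s\}.$$

These two numbers do not depend on $d_i$. The first inequality in (7) gives $s\,d_i\ge\theta^s$ for some $s$. The second gives $s\,d_i\le\theta^s+h$ for both $s$. Hence $d_i$ lies in one of two intervals of length $h$, which has probability at most $2\phi h$. Sum over $i$. ∎

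**Proof of Theorem 3.1(ii).** Put $\tau^0=-\delta\mathbf 1$ and $\tau^i=\tau^{i-1}+2\delta e_i$. If $V_{-\delta}\ne V_\delta$, then $V_{\tau^{i-1}}<V_{\tau^i}$ for some $i$.

Fix $i$ and write $\tau=\tau^{i-1}$. Let $E$ be the event that $V_\tau<V_{\tau^i}$ and some minimizer over $\mathcal S_\tau(d)$ has $y_i=1$. The case $y_i=0$ is symmetric under $y_i\mapsto1-y_i$, $d_i\mapsto-d_i$. It therefore suffices to prove $\Pr[E]\le\Gamma\delta/(2n)$.

*Step 1: few leader decisions matter.* Condition on $d_{-i}$. Sort the pairs of $\mathcal P$ with $y_i=1$ by increasing $\theta_p$, breaking ties lexicographically. Give $p=(x,y)$ the label $x$ and the value $F(p)-\mu d_i$.

Neither the order nor the values depend on $d_i$. The vector $c$ is still $\phi$-smooth, since averaging over $d_i$ preserves the bound on conditional densities. Let $\mathcal L$ be the set of labels of records. It is determined by $(c,d_{-i})$, and Lemma B.4 gives

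$$\mathbb E|\mathcal L|\le2m(1+\phi R).$$

On $E$, let $p=(x,y)$ be the first minimizer over $\mathcal S_\tau(d)$ in this order. Every earlier pair has threshold at most $\theta_p\le d_i$. It thus lies in $\mathcal S_\tau(d)$ and has strictly larger value. Hence $p$ is a record and $x\in\mathcal L$. Since $V_\tau<V_{\tau^i}$, the pair $p$ is not in $\mathcal S_{\tau^i}(d)$. Therefore

$$\theta_p\le d_i<\theta_p+2\delta.\tag{8}$$

*Step 2: each leader decision matters on a short interval.* By (8), $\theta_p$ is finite, so $\mathcal Y(x)$ contains a vector with $y'_i=0$. Define $A_x$ and $B_x$ by

$$A_x=\max_{y'\in\mathcal Y(x),\,y'_i=0}f(x,y';d),\qquad B_x+d_i=\max_{y'\in\mathcal Y(x),\,y'_i=1}f(x,y';d).$$

The number $t_x=A_x-B_x$ depends only on $x$ and $d_{-i}$. All right-hand sides in (6) lie in $[-n\delta,n\delta]$.

At $d_i=\theta_p$, the pair $p$ satisfies (6). Thus $B_x+\theta_p\ge A_x-n\delta$, that is, $\theta_p\ge t_x-n\delta$.

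The constraints with $y'_i=1$ hold for all $d_i$, so $f(x,y;d)\ge B_x+d_i-n\delta$ always. At $d_i=t_x+2n\delta$, this lower bound equals $A_x+n\delta$, so the remaining constraints hold too. Thus $\theta_p\le t_x+2n\delta$.

*Step 3: conclusion.* On $E$, the coefficient $d_i$ lies in $[t_x-n\delta,\ t_x+(2n+2)\delta]$ for some $x\in\mathcal L$. These intervals have length at most $5n\delta$ and are determined by $(c,d_{-i})$. Hence

$$\Pr[E]\le5n\delta\phi\cdot2m(1+\phi R)=\Gamma\delta/(2n).\qquad∎$$

**Proof of Theorem 3.2.** Let $\delta\in\{0,3\alpha\}$. By (4), the last constraint of (3) holds if $y$ is optimal under $d'$. Conversely, it implies that $y$ is optimal there up to $2\alpha$. By Observation B.1(a), the feasible set of (3) contains $\mathcal S_\delta(d)$ and is contained in $\mathcal S_{\delta-2\alpha}(d)$. This proves bilevel feasibility for $\delta=3\alpha$, and

$$V_{-2\alpha}\le\mathrm{LB}\le\mathrm{opt}\le\mathrm{UB}\le V_{3\alpha}.$$

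Theorem 3.1(i), with margins $0$ and $3\alpha$, gives the probability bound in (i). Integrating over $v\in(0,R)$ gives the expectation bound. Theorem 3.1(ii) with $\delta=3\alpha$ gives (ii). ∎

**Proof of Theorem 3.3.** Let $p^\star$ be optimal for (1), and let $(p,s)$ minimize (2). The pair $p^\star$ needs slack at most $\alpha$, so

$$F(p)+\lambda s\le\mathrm{opt}+\lambda\alpha.$$

Since $F(p)\ge\mathrm{opt}-R$, we get $s\le\alpha+R/\lambda$. The response in $p$ is therefore optimal up to $\delta=2\alpha+R/\lambda$, and $p\in\mathcal S_{-\delta}(d)$.

Except with probability $\Gamma\delta$, we have $V_{-\delta}=\mathrm{opt}$. Both $p$ and $p^\star$ are then within $\lambda\alpha$ of the minimum over $\mathcal S_{-\delta}(d)$. Condition on $d$ and apply Lemma B.3 to this set, with labels $x$. The two pairs have the same leader decision, except with additional probability $2m\phi\lambda\alpha$. ∎

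## C Proofs for Complexity Results

### C.1 Proof of Theorem 5.1

*(a) implies (b) and (c).* Let $\delta\le1$ be a power of two, and round $d$ down to $\tilde d\in\delta\mathbb Z^n$. Given $(x,y)$, check that it lies in $\mathcal P$. Then run the nondeterministic algorithm from (a) on $w(x)$ with

$$d'=\tilde d-2\delta\sigma(y),\qquad v=f(x,y;d'),\qquad\alpha=\delta.$$

Let $\mathcal A$ be the set of accepted pairs. By Observation B.1,

$$\mathcal S_{3\delta}(d)\subseteq\mathcal S_{2\delta}(\tilde d)\subseteq\mathcal A\subseteq\mathcal S_{\delta}(\tilde d)\subseteq\mathcal S_0(d).$$

The Cook–Levin construction turns this test into a circuit in $(x,y)$ and witness bits, of size $\mathrm{poly}(\mathrm{size},D,1/\delta)$. Append the circuit for $F_0$. Introduce a binary variable for each gate, describe the gates by linear inequalities, and require acceptance. This is a safe formulation with $V_0\le\mathrm{val}\le V_{3\delta}$.

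Theorem 3.1 gives (b) when $6n\phi\delta\le\varepsilon$, and (c) when $3\Gamma\delta\le\varepsilon$. The largest such $\delta$ gives the stated running times.

Using $d'=\tilde d+\delta\sigma(y)$ instead gives an accepted set $\mathcal A'$ with

$$\mathcal S_0(d)\subseteq\mathcal S_{-\delta}(\tilde d)\subseteq\mathcal A'\subseteq\mathcal S_{-2\delta}(\tilde d)\subseteq\mathcal S_{-3\delta}(d).$$

By Theorem 3.1(ii), this is the required relaxation.

*Each of (b) and (c) implies (a).* Given $(w,d,v,\alpha)$, take the instance with $m=1$, $\mathcal X=\{0\}$, follower $w$, $F_0=0$, $\mu=0$ and no coupling constraints. Let $\hat d$ be uniform on $d+[0,\alpha/n]^n$, and let $c$ be independently uniform on $[0,1]$. Use $\phi=n/\alpha$ and $\varepsilon=\frac12$. Since $\mathrm{opt}=0$, the constructed formulation is feasible with probability at least $\frac12$.

The construction reads only polynomially many bits. Hence the formulation is feasible for some rational $(c,\hat d)$ in the box that has polynomial encoding length.

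The nondeterministic algorithm guesses such a point, runs the construction, and guesses a feasible solution with response $y$. It accepts if $f_w(y)+d^\top y\le v$. If $\Phi_w(d)\le v$, some guess is accepted. Conversely, safety makes $y$ optimal under $\hat d\ge d$, so acceptance implies

$$\Phi_w(d)\le\Phi_w(\hat d)=f_w(y)+\hat d^\top y\le v+\alpha.\qquad∎$$

### C.2 Proof of Theorem 5.2

Fix $(x,y)\in\mathcal P$. Read each inequality in (5) as an arc of nonnegative length from $(j-1,q)$ to the node on its left side. Suitable $\pi$ exist if and only if every path from $(0,0)$ to a node $(n,q)$ with $q\ge1$ has length at least $b(x)+1$. For necessity, sum the inequalities along the path. For sufficiency, take $\pi=\min(\text{distance from }(0,0),\ b(x)+1)$.

A path that incurs a term $M$ is long enough. The other paths correspond to vectors $y'\in\{0,1\}^n$. The path of $y'$ has length $a(x)^\top y'$ and ends at

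$$q(y')=\sum_{j:\,y'_j>y_j}(\ell_j+1)-\sum_{j:\,y'_j<y_j}\ell_j.$$

By integrality, the system is thus feasible exactly when $q(y')\le0$ for all $y'\in\mathcal Y(x)$. Since $\ell_j\le Kd_j<\ell_j+1$,

$$Kd^\top(y'-y)\le q(y')\le Kd^\top(y'-y)+\|y'-y\|_1.$$

The feasible pairs therefore contain $\mathcal S_{1/K}(d)$ and are contained in $\mathcal S_0(d)$. Apply Theorem 3.1. ∎

### C.3 Proof of Theorem 5.3

Put $N=m+n$.

*(a) implies (b).* Round all coefficients down to multiples of a power of two $\delta$, and let $\tilde d$ be the rounded $d$. Conditional on $c'$, Model II holds with $R=N$. Hence $V_{-\delta}=V_\delta$, except with probability $\Gamma\delta$.

Conditional on $d$, apply Lemma B.3 to $\mathcal S_{-\delta}(d)$ with labels $(x,y)$. Except with probability $2N^2\phi\delta$, its minimizer $p^\star$ beats every other element by more than $N\delta$.

On both events,

$$p^\star\in\mathcal S_\delta(d)\subseteq\mathcal S_0(\tilde d)\subseteq\mathcal S_{-\delta}(d).$$

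Rounding $(c,c')$ changes objective differences by at most $N\delta$. So $p^\star$ is the unique optimum of both the true and the rounded instance.

Choose an inverse-polynomial $\delta$ with $(\Gamma+2N^2\phi)\delta\le\varepsilon/2$, and scale the rounded instance to integers. Run the algorithm in (a) $O(\log(2/\varepsilon))$ times and return the most frequent answer.

*(b) implies (a).* Let $W\ge1$ bound the integer coefficients in absolute value. Put $\rho=1/(4NW)$ and $\eta=\rho/(2N)$. Replace $d$ by $d-\rho c'$, and then add independent uniform noise from $[0,\eta]$ to all coefficients.

When two responses are compared, the term $\rho c'$ contributes at most $\frac14$ and the noise at most $\rho/2$. Every optimal response now maximizes the original $d^\top y$ and, subject to that, minimizes the original $c'^\top y$. It is therefore an optimistic response for the original instance.

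The cost of each leader decision is its original integer cost plus an amount in $[0,\rho/2]$. So every optimal decision is also optimal for the original instance. After division by $W+1$, the coefficients lie in $[-1,1]$ and are $\phi$-smooth with $\phi=(W+1)/\eta$. Apply (b) with $\varepsilon=\frac14$, sampling the requested bits to total variation error at most $\frac1{12}$. ∎

### C.4 Proof of Theorem 5.4

For 3-CNF formulas $\psi$, deciding $\exists u\,\forall u'\,\neg\psi$ is $\Sigma_2^p$-complete, and deciding $\exists u\,\forall u'\,\exists u''\,\psi$ is $\Sigma_3^p$-complete [23].

Fix all but the last block of variables. The standard reduction to subset sum gives positive integers $q_1,\dots,q_k$ and $b$ such that $q^\top y=b$ has a binary solution exactly when the remaining formula is satisfiable. We can take $k$, and a bound $Q\ge b$ of polynomial bit length, independent of the fixed variables. We may also assume that every solution has at least two ones: add an item larger than the sum of all others, and increase $b$ by its size.

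**The gadget.** Let $\eta$ be the largest power of two with $\eta\le1/(8kQ)$. The first player announces a guess $r\in(\eta\mathbb Z\cap[0,1])^k$ of $d$. The *honest guess* is $\hat r_i=\eta(\lfloor d_i/\eta\rfloor+1)$, which satisfies $0<\hat r_i-d_i\le\eta$. The last player receives $(d-r)^\top y+h(y)$ and has the following options.

| Option | $y$ | $h(y)$ |
|---|---|---|
| idle | $0$ | $0$ |
| test | $\pm e_i$ | $-\eta$ |
| pack | binary, at least two ones, $q^\top y\le b$ | $(q^\top y-b+\frac12)/Q$ |

This value function is approximable. After discarding items with $q_i>b$, packing is a knapsack problem with profits bounded by $D+2$, and the dynamic program can track the number of items. Since $3k\eta<1/(2Q)$, the gadget has the following property.

$(\ast)$ *If $\|d-r\|_1\le3k\eta$, a packing has positive payoff when $q^\top y=b$ and negative payoff otherwise.*

**(i)** The leader chooses $(u,r)$, encoded by $m$ bits. Let $F_0=0$ if $y=0$, and $F_0=m+1$ otherwise. For all $c\in[0,1)^m$, we have $\mathrm{opt}<m+1$ exactly when idling is optimal for some $(u,r)$.

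If idling is optimal, the tests force $\|d-r\|_\infty\le\eta$. By $(\ast)$, the formula $\psi(u,\cdot)$ is then unsatisfiable. Conversely, for such a $u$, the honest guess makes idling optimal.

**(ii)** Delete the tests $-e_i$, so that the follower is binary. The leader pays $\sum_ir_i$, plus $k+1$ if $y\ne0$. Put $v(d)=\sum_i\hat r_i\le k$.

If some $\psi(u,\cdot)$ is unsatisfiable, the honest guess achieves cost $v(d)$. Conversely, a cost of at most $v(d)$ forces $y=0$ and $\sum_i(r_i-d_i)\le k\eta$. The remaining tests give $d_i-r_i\le\eta$. Hence

$$\|d-r\|_1=\sum_i(r_i-d_i)+2\sum_i\max(d_i-r_i,0)\le3k\eta,$$

and $(\ast)$ shows that $\psi(u,\cdot)$ is unsatisfiable.

**(iii)** The first player chooses $(u,r)$. The second chooses either an assignment $u'$ or a challenge $(i,s)$ with $s=\pm1$.

- After $u'$, the third player may idle or pack, for the subset sum instance of $(u,u')$. The second player wins if the third idles.
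- After $(i,s)$, the third player chooses $y\in\{0,e_i\}$ with payoff $(d_i-r_i-2s\eta)y_i$. The second player wins if $s=1$ and $y=e_i$, or if $s=-1$ and $y=0$.

Otherwise the first player wins. The loser pays a penalty $v$, one more than the number of variables of the first two players. It outweighs their perturbations.

If the quantified formula is true, a witness $u$ and the honest guess defeat every challenge. By $(\ast)$, they also defeat every $u'$.

Suppose the formula is false, and consider any $(u,r)$. If $\|d-r\|_\infty>2\eta$, some challenge wins. Otherwise $(\ast)$ applies, and the second player wins with a $u'$ for which $\psi(u,u',\cdot)$ is unsatisfiable. All the preferences used are strict, so tie-breaking is irrelevant.

**Consequences.** Suppose that a safe construction as in Theorem 5.1 existed for the instances in (i), or an exact one for those in (ii). Use uniform noise and $\varepsilon=\frac12$. A nondeterministic algorithm can guess the bits that determine the formulation and the threshold, and then guess a feasible point that meets the threshold. On yes-instances, some guess succeeds. On no-instances, safety rules out every guess. Hence $\Sigma_2^p=\mathrm{NP}$. ∎
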